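# What Early Prediction Guarantees About Overlapping Windows: Sharp Bounds on False Alarms and Peak Load under I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence classifiers on small devices are run on overlapping windows. Each window may stop early, and an alarm is raised when $k$ consecutive windows fire. We ask what the average cost of early prediction says about the joint behavior of the windows. We assume that the background is i.i.d., that a window starts at every symbol, and that every window reads left to right by the same rule, using $c$ symbols on average.

If a window fires on noise with probability $p$, then the number of firing windows in a bag is dominated in convex order by that of an explicit two-state Markov chain. That chain is itself the output of such a classifier, of unbounded width. In particular, the largest possible probability that $k$ consecutive windows fire is exactly $p(1-(1-p)/c)^{k-1}$. We also bound the rate of false alarms, with asymptotic equality as $k\to\infty$. We find the exact worst-case probability that more than $K$ windows run at once, which is at most $e^{1-K/c}$. For real-valued scores, overlap inflates the variance by at most $(\sqrt c+\sqrt{c-1})^2$, and this constant is optimal. No bound involves the window width or any higher moment of the reading time.

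## 1 Introduction

A keyword or gesture detector spends nearly all of its time on background noise. The EMI-RNN method of Dennis, Pabbaraju, Simhadri and Jain [7] uses two ideas to make such a detector cheap. It treats a clip as a bag of overlapping windows, in which a signature appears as $k$ consecutive positive instances. It also lets the recurrent network stop reading a window once its prediction is confident.

The analysis in [7] concerns the first idea and draws the noise instances independently. In that model, $k$ consecutive false positives have probability $p^k$. Overlapping windows behave very differently, since a single unusual symbol can trigger all of them. The second idea is evaluated through the average number of steps read. A device, however, must hold the state of every window that is still running, and the average does not obviously limit how often many windows run together.

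Both issues lead to one question:

> *If a classifier reads $c$ symbols of a noise window on average, how strongly can its overlapping windows depend on one another?*

One might expect the mean to say little. Reading times can be heavy-tailed, and the correlation between windows at a large distance $r$ can be of order $c/r$. Nevertheless, for i.i.d. noise and left-to-right reading, we prove the following.

- **Votes and runs.** One classifier of unbounded width is the worst case for every convex function of the number of positive windows and every bag size (Theorem 3.1). This gives the exact worst-case run probability and Hoeffding's inequality with the optimal factor $2c-1$.
- **False alarms per unit time.** We bound the alarm rate of the $k$-consecutive rule. The bound is asymptotically attained as $k\to\infty$, and also as $p\to0$ when $1<c<k$ (Theorem 3.2).
- **Peak load.** We determine the worst-case tail of the number of windows running at once (Theorem 3.3).
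- **Real-valued scores.** The optimal variance inflation is about $4c$, twice its value for binary predictions (Theorem 3.4).

**Related work.** Multiple instance learning is usually analyzed with independent instances [4] or with arbitrary bags [19]. Recent models with a contiguous positive block also use independent noise [13].

For windows of fixed width $\omega$, the predictions form a block factor. Runs in such processes are studied in [1, 14], and the maximal probability of two consecutive ones for $\omega=2$ is found in [11]. Finner's inequality [10] and read-$\omega$ tail bounds [12] lose a factor $\omega$ in the exponent. Truncating the reading time by Markov's inequality and applying these bounds gives an exponent of order $\varepsilon^3T/c$ for a deviation $\varepsilon T$ in a bag of $T$ windows. The correct order is $\varepsilon^2T/c$.

Concentration under average-case reading assumptions is known in other forms. Beck, Impagliazzo and Lovett [3] treat decision forests, with bounds that also involve the depth. Chazottes, Gallo and Takahashi [6] prove Gaussian concentration for finitary codings under a second moment of the coding volume, or under a first moment and a factorization property. Our contribution is to identify exact worst cases for one-sided reading, which to our knowledge has not been done.

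The extremal chain in Theorem 3.1 is the one León and Perron [15] found for reversible chains with a given spectral gap. Here the predictions need not be Markov, reversible or exponentially mixing. Our key covariance inequality resembles the decision-tree inequality of [18], but it rests on Wald's identity. We also use standard tools from the comparison of stochastic models [17], from reliability theory [2, 16], and from the theory of superadditive functions [5].

## 2 Problem Formulation

Let $(x_t)_{t\in\mathbb Z}$ be i.i.d. symbols in any measurable space. One symbol holds the data of one stride, together with any private randomness of the window that starts there.

**Definition 2.1.** A *reading rule* is a random integer $\tau\ge1$ such that $\{\tau=n\}$ is determined by $x_0,\dots,x_{n-1}$. Its *cost* is $c=\mathbb E\tau$, which we assume finite. A *score* is a real random variable $F_0$ such that $F_0\mathbf 1\{\tau=n\}$ is determined by $x_0,\dots,x_{n-1}$ for every $n$. A *classifier* is a $\{0,1\}$-valued score.

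Window $t$ applies the same rule to $x_t,x_{t+1},\dots$. It reads $x_t,\dots,x_{t+\tau_t-1}$ and outputs $F_t$. The rule has *width* $\omega$ if $\tau\le\omega$. This covers any recurrent network that is restarted on each window, with any stopping criterion.

For a $[0,1]$-valued score we write $p=\mathbb EF_0$ and $q=1-p$, and assume $0<p<1$. Throughout, $\lambda=1-1/c$. We study
$$S_T=\sum_{t=1}^TF_t,\qquad N_s=\#\{t\le s:\ t+\tau_t>s\},$$
and, for classifiers,
$$R_k=\mathbb P(F_1=\dots=F_k=1),\qquad \alpha_k=\mathbb P(F_0=0,\ F_1=\dots=F_k=1).$$
The *load* $N_s$ is the number of windows that read $x_s$. The *alarm rate* $\alpha_k=R_k-R_{k+1}$ is the expected number of runs of length at least $k$ that begin per step.

**Marker classifiers.** Let each symbol be $0$, $1$ or blank, and call the non-blank symbols *markers*. Any atomless noise can be quantized in this way, with arbitrary probabilities. A marker classifier reads until the first marker and outputs it. A version of width $\omega$ outputs a fixed default after $\omega$ blanks.

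The *basic marker classifier* has unbounded width, and its symbols $0$, $1$ and blank have probabilities $q/c$, $p/c$ and $\lambda$. It has cost $c$ and mean $p$. Its output $M_t$ equals $x_t$ at a marker and $M_{t+1}$ otherwise. Hence $(M_t)$ is the stationary reversible chain that keeps its value with probability $\lambda$ and otherwise draws a fresh Bernoulli$(p)$ value.

Finally, for an integer $k\ge2$ and a real $v\ge1$, let $\rho_k(v)\in[0,1]$ be the unique solution of
$$1+\rho+\dots+\rho^{k-1}=\min\{v,k\}.$$

## 3 Main Results

### 3.1 Votes and runs

**Theorem 3.1.** *Consider a $[0,1]$-valued score with mean $p$ and cost $c$ on i.i.d. noise. For every $T\ge1$ and every convex $\Phi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\Phi(S_T)\le\mathbb E\,\Phi(M_1+\dots+M_T).\tag{3.1.1}$$
*In particular:*

*(a) Every classifier satisfies, for all $k\ge1$,*
$$R_k\le p\,(1-q/c)^{k-1}.\tag{3.1.2}$$
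*The basic marker classifier attains equality. So does a classifier of width $\omega$, provided $c\le q/(1-p^{1/\omega})$.*

*(b) For all $\varepsilon>0$,*
$$\mathbb P\big(S_T\ge(p+\varepsilon)T\big)\le\exp\Big(-\frac{2\varepsilon^2T}{2c-1}\Big).$$
*For no $c$ can $2c-1$ be replaced by a smaller constant valid for all $p,T,\varepsilon$.*

See Appendix A for the proof.

**Remark 1.** Take $p=0.01$, $\omega=50$, $c=10$ and $k=20$. Independence would give $R_k=10^{-40}$. The true worst case is about $1.4\cdot10^{-3}$, and it is attained at this width. The guarantee improves as $c$ falls, so at a fixed $p$, earlier stopping strengthens the worst-case performance of the $k$-consecutive rule.

**Remark 2.** Applying (3.1.2) to $1-F$ gives
$$\mathbb P(S_T=0)\le q(1-p/c)^{T-1}\le e^{-p(1+(T-1)/c)}.$$
Suppose a negative bag contains a firing window with probability at most $\delta$. Then the instance-level error satisfies $p\le\ln\frac1{1-\delta}\big/\big(1+\frac{T-1}c\big)$.

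**Remark 3.** The comparison (3.1.1) does not hold pair by pair. Fix $r\ge2$ and let window $t$ look for markers only at $t,t+r,t+2r,\dots$, while still paying for the symbols in between. With blank probability $(c-1)/(c-1+r)$, the cost is $c$. The correlation of $F_0$ and $F_r$ is then $(c-1)/(c-1+r)$, whereas for $M$ it is $\lambda^r$.

**Remark 4.** Sequential reading is essential. Inequality (3.1.2) forces $\mathbb P(F_0\ne F_1)\ge2pq/c$. With $c$ *random-access* queries, neighboring windows can select the same position with probability $1-O(1/c^2)$ [8]. Outputting an independent bit stored at that position gives $\mathbb P(F_0\neq F_1)=O(1/c^2)$.

### 3.2 False alarms per unit time

**Theorem 3.2.** *Consider a classifier with mean $p$ and cost $c$ on i.i.d. noise. For every $k\ge2$,*
$$\alpha_k\le\frac{p\,\rho_k(c/q)^{k-1}}{\min\{c/q,\,k\}}.\tag{3.2.1}$$
*The ratio of the supremum of $\alpha_k$ over such classifiers to the right side tends to $1$ in two regimes: as $k\to\infty$ with $p,c$ fixed, and as $p\to0$ with $1<c<k$ fixed.*

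See Appendix B for the proof. A negative bag of $T\ge k$ windows contains $k$ consecutive positives with probability at most $R_k+(T-k)\alpha_k$. Thus (3.1.2) and (3.2.1) bound the false-positive rate of the bag classifier using two averages measured on single windows.

### 3.3 Peak load

**Theorem 3.3.** *For every reading rule of cost $c$ on i.i.d. noise and every integer $K\ge1$,*
$$\mathbb P(N_0>K)\le\rho_{K+1}(c)^K\le e^{1-K/c}.\tag{3.3.1}$$
*For every $c$ and $K$, some rule attains the first inequality.*

See Appendix B for the proof.

**Remark 5.** Suppose a device processes symbols as they arrive, stores $K$ hidden states, and discards the oldest window when it runs out of room. At most one window is discarded per step, and only at steps with $N_s>K$. Hence $K=\lceil c(1+\ln(1/\delta))\rceil$ states suffice to lose an expected fraction at most $\delta$ of the windows, whatever their width.

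### 3.4 Real-valued scores and dependent noise

For classifiers, (3.1.1) gives $\operatorname{Var}S_T\le(2c-1)T\operatorname{Var}F_0$. This inequality fails for general scores.

**Theorem 3.4.** *Fix a reading rule of cost $c$ on i.i.d. noise. For $t=1,\dots,T$, let $g_t$ be any square-integrable function of the string read by window $t$. The function may vary with $t$. Then*
$$\operatorname{Var}\Big(\sum_{t=1}^Tg_t\Big)\le\big(\sqrt c+\sqrt{c-1}\big)^2\sum_{t=1}^T\operatorname{Var}g_t.$$
*For every $c$, this is the best constant valid for all $T$, even when $g_t=F_t$ for a single score.*

See Appendix C for the proof. The run bound also tolerates some dependence in the noise.

**Proposition 3.5.** *Let the noise be stationary. Suppose there are constants $a,b>0$ such that*
$$a\,\mathbb P(A)\mathbb P(B)\le\mathbb P(A\cap B)\le b\,\mathbb P(A)\mathbb P(B)$$
*for all $A\in\sigma(x_t:t<0)$ and $B\in\sigma(x_t:t\ge0)$. Then every classifier with mean $p$ and cost $c$ satisfies $R_k\le p\,(1-aq/(bc))^{k-1}$.*

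See Appendix A for the proof. The hypothesis holds for a stationary hidden Markov model whose transition density, relative to its stationary law, lies in $[a,b]$.

## 4 Conclusions

On i.i.d. noise, the mean reading time of an early-stopping classifier controls its false runs, the fluctuations of its votes, and its memory demand. Marker classifiers show that these bounds cannot be improved, in the senses stated above.

We have not determined the exact worst-case alarm rate at fixed $(p,c,k)$. Nor have we determined the worst-case run probability for general $k$ under a width constraint with $c>q/(1-p^{1/\omega})$. Our upper bounds hold in both cases but may not be attained.

## References

[1] N. Alon and O. N. Feldheim. A note on general sliding window processes. *Electron. Commun. Probab.* 19, 2014.

[2] R. E. Barlow and A. W. Marshall. Bounds for distributions with monotone hazard rate, I. *Ann. Math. Statist.* 35, 1964.

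[3] C. Beck, R. Impagliazzo and S. Lovett. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. *FOCS*, 2012.

[4] A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning* 30, 1998.

[5] A. M. Bruckner and E. Ostrow. Some function classes related to the class of convex functions. *Pacific J. Math.* 12, 1962.

[6] J.-R. Chazottes, S. Gallo and D. Y. Takahashi. Finitary codings and Gaussian concentration for random fields. Preprint, 2026.

[7] D. K. Dennis, C. Pabbaraju, H. V. Simhadri and P. Jain. Multiple instance learning for efficient sequential data classification on resource-constrained devices. *NeurIPS*, 2018.

[8] I. Dinur, N. Keller and O. Klein. An optimal distributed discrete log protocol with applications to homomorphic secret sharing. *CRYPTO*, 2018.

[9] J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *JMLR* 22, 2021.

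[10] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[11] A. Gandolfi, M. Keane and V. de Valk. Extremal two-correlations of two-valued stationary one-dependent processes. *Probab. Theory Related Fields* 80, 1989.

[12] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures Algorithms* 47, 2015.

[13] E. Harvey, D. J. Loevlie and M. C. Hughes. Normal guidance is what attention needs. arXiv:2605.27306, 2026.

[14] S. Janson. Runs in $m$-dependent sequences. *Ann. Probab.* 12, 1984.

[15] C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* 14, 2004.

[16] A. W. Marshall and F. Proschan. Classes of distributions applicable in replacement with renewal theory implications. *Sixth Berkeley Symposium*, 1972.

[17] A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

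[18] R. O'Donnell, M. Saks, O. Schramm and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

[19] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR* 13, 2012.

## A Proofs of Theorem 3.1 and Proposition 3.5

### A.1 Preliminaries

Call $(Y_t)$ a *forward functional* if $Y_t=y(x_t,x_{t+1},\dots)$ for a single bounded measurable function $y$.

**Lemma A.1.** *For a classifier $F$ and a forward functional $Y$,*
$$\mathbb E[F_0Y_\tau]=p\,\mathbb EY_0,\qquad \mathbb E\sum_{t=0}^{\tau-1}Y_t=c\,\mathbb EY_0.$$

*Proof.* Both $F_0\mathbf 1\{\tau=n\}$ and $\mathbf 1\{\tau>n\}$ are functions of $x_0,\dots,x_{n-1}$, so each is independent of $Y_n$. Multiply each by $Y_n$, take expectations, and sum over $n$. ∎

The next lemma is the key step. It says that, tested against suitable functionals, $F_0$ depends on the future no more than one step of the marker chain does.

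**Lemma A.2.** *Let $F$ be a classifier. Let $Y$ be a forward functional with $Y_0\ge Y_1$ on $\{F_0=1\}$ and $Y_0\le Y_1$ on $\{F_0=0\}$. Then*
$$\mathbb E[F_0Y_1]\le\lambda\,\mathbb E[F_1Y_1]+(1-\lambda)\,p\,\mathbb EY_1.\tag{A.1.1}$$
*Equality holds for the basic marker classifier.*

*Proof.* The hypothesis says that $(Y_0-Y_1)_+=F_0(Y_0-Y_1)$. The sequence $(Y_t-Y_{t+1})_+$ is also a forward functional. Using both parts of Lemma A.1,
$$\mathbb E[F_0Y_0]-p\,\mathbb EY_0=\mathbb E[F_0(Y_0-Y_\tau)]\le\mathbb E\sum_{t=0}^{\tau-1}(Y_t-Y_{t+1})_+=c\,\mathbb E[F_0(Y_0-Y_1)].$$
Rearranging gives $c\,\mathbb E[F_0Y_1]\le(c-1)\mathbb E[F_0Y_0]+p\,\mathbb EY_0$. By stationarity this is (A.1.1). For the basic marker classifier, $\mathbb E[M_0\mid x_1,x_2,\dots]=\lambda M_1+(1-\lambda)p$, which gives equality. ∎

For part (b) only, we use the following special case of a published result.

**Theorem A.3 ([9]).** *Let $(X_t)$ be a stationary Markov chain whose transition operator has norm $\lambda<1$ on mean-zero square-integrable functions. Let $f$ take values in $[0,1]$. Then for all real $\theta$,*
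$$\mathbb E\exp\Big(\theta\sum_{t=1}^T\big(f(X_t)-\mathbb Ef(X_t)\big)\Big)\le\exp\Big(\frac{1+\lambda}{1-\lambda}\cdot\frac{T\theta^2}8\Big).$$

### A.2 Main Proof

*Proof of Theorem 3.1.* We reduce to classifiers and then replace the windows one at a time by steps of the marker chain.

**Reduction.** Attach an independent uniform variable $U_t\in[0,1]$ to each symbol. Then $F'_t=\mathbf 1\{U_t\le F_t\}$ is a classifier with the same mean and cost, and $S_T=\mathbb E[\sum_{t=1}^TF'_t\mid x]$. By Jensen's inequality it suffices to prove (3.1.1) for classifiers.

**An invariant class.** Let $\mathcal C$ be the set of functions $\Psi:\{0,1\}\times\mathbb Z\to\mathbb R$ such that $\Psi(0,\cdot)$ and $\Psi(1,\cdot)$ are convex and $\Psi(1,s)-\Psi(0,s)$ is nondecreasing in $s$. For $\Psi\in\mathcal C$, the function
$$\varphi(s):=\Psi(1,s+1)-\Psi(0,s)=[\Psi(1,s+1)-\Psi(1,s)]+[\Psi(1,s)-\Psi(0,s)]$$
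is nondecreasing. Define
$$\begin{aligned}(\mathcal K\Psi)(i,s)&=\lambda\Psi(i,s+i)+(1-\lambda)\big[q\Psi(0,s)+p\Psi(1,s+1)\big]\\&=\Psi(0,s)+\big(\lambda i+(1-\lambda)p\big)\varphi(s).\end{aligned}$$
The first line shows that $\mathcal K\Psi$ is convex in $s$. The second gives $\mathcal K\Psi(1,s)-\mathcal K\Psi(0,s)=\lambda\varphi(s)$. Hence $\mathcal K\Psi\in\mathcal C$.

**One step.** Fix $j\ge1$ and put $Y_t=\varphi(F_t+\dots+F_{t+j-1})$, so that $Y_1=\varphi(S_j)$. The argument of $\varphi$ in $Y_0$ exceeds its argument in $Y_1$ by $F_0-F_j$. This difference is nonnegative if $F_0=1$ and nonpositive if $F_0=0$, so Lemma A.2 applies. Together with stationarity it gives
$$\begin{aligned}\mathbb E\Psi(F_1,S_{j+1})&=\mathbb E\Psi(F_0,F_0+S_j)\\&=\mathbb E\Psi(0,S_j)+\mathbb E[F_0\varphi(S_j)]\le\mathbb E(\mathcal K\Psi)(F_1,S_j).\end{aligned}\tag{A.2.1}$$

**Iteration.** Take $\Psi(i,s)=\Phi(s)$, which lies in $\mathcal C$. Applying (A.2.1) $T-1$ times,
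$$\mathbb E\Phi(S_T)\le\mathbb E(\mathcal K^{T-1}\Psi)(F_1,F_1).$$
The right side depends on the classifier only through $p$ and $c$. For the basic marker classifier every step is an equality. This proves (3.1.1).

**Part (a).** Take $T=k$ and $\Phi(s)=(s-k+1)_+$. Then (3.1.1) reads
$$R_k\le p\big(\lambda+(1-\lambda)p\big)^{k-1}=p(1-q/c)^{k-1}.$$

Now let $1\le c\le q/(1-p^{1/\omega})$. The function $\gamma\mapsto\sum_{j<\omega}(1-\gamma)^j$ equals $q/(1-p^{1/\omega})$ at $\gamma=1-p^{1/\omega}$ and equals $1$ at $\gamma=1$. Choose $\gamma$ between these points so that it equals $c$. Then $c\gamma=1-(1-\gamma)^\omega\ge q$.

Use the marker classifier of width $\omega$ with default $1$, in which markers have total probability $\gamma$ and the symbol $0$ has probability $q/c\le\gamma$. Its cost is $c$, and $\mathbb P(F_0=0)=(q/c)\sum_{j<\omega}(1-\gamma)^j=q$. On the event $F_1=1$, we have $F_0=0$ exactly when $x_0=0$. Hence $R_{j+1}=(1-q/c)R_j$ for all $j\ge1$.

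**Part (b).** The chain $M$ has nontrivial eigenvalue $\lambda$, and $(1+\lambda)/(1-\lambda)=2c-1$. By (3.1.1) and Theorem A.3,
$$\mathbb Ee^{\theta(S_T-pT)}\le e^{(2c-1)T\theta^2/8}.$$
Markov's inequality with $\theta=4\varepsilon/(2c-1)$ gives the bound.

For optimality, take $p=1/2$. Then $T^{-1/2}\sum_{t\le T}(M_t-\frac12)$ converges in law to a centered normal variable with variance $(2c-1)/4$. Setting $\varepsilon=z/\sqrt T$ and letting $T\to\infty$, then $z\to\infty$, rules out any smaller constant. ∎

*Proof of Proposition 3.5.* Let $E=\{F_0=0,\ F_\tau=\dots=F_{\tau+j-1}=1\}$. Splitting according to the value of $\tau$ gives $\mathbb P(E)\ge aqR_j$. On $E$, the last zero before time $\tau$ is followed by at least $j$ ones. Therefore
$$\mathbb P(E)\le\sum_{t\ge0}\mathbb P(\tau>t,\ F_t=0,\ F_{t+1}=\dots=F_{t+j}=1)\le bc\,(R_j-R_{j+1}).$$
Thus $R_{j+1}\le(1-aq/(bc))R_j$, and $R_1=p$. ∎

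## B Proofs of Theorems 3.2 and 3.3

### B.1 Preliminaries

The first lemma is a discrete form of the fact that the running average of a superadditive function is star-shaped [5]. It leads to truncated geometric extremizers, as in classical reliability bounds [2].

**Lemma B.1.** *Let $m\ge1$. Let $H:\{0,\dots,m\}\to(0,1]$ satisfy $H(0)=1$ and $H(i+j)\le H(i)H(j)$ whenever $i+j\le m$. Then there is $z\in(0,1]$ such that*
$$H(m)\le z^m,\qquad\sum_{j=0}^mz^j\le\sum_{j=0}^mH(j),\qquad\sum_{j=0}^mz^{-j}\le\sum_{j=0}^m\frac1{H(j)}.$$

*Proof.* Put $f=-\ln H$ and $A_j=\sum_{i=0}^jf(i)$. Summing $f(i)+f(j-i)\le f(j)$ over $0\le i\le j$ gives
$$2A_j\le(j+1)f(j).\tag{B.1.1}$$
Hence $A_{j-1}=A_j-f(j)\le\frac{j-1}{j+1}A_j$, so $A_j/(j(j+1))$ is nondecreasing for $j\ge1$.

Let $h=2A_m/(m(m+1))\ge0$ and $z=e^{-h}$. By (B.1.1), $f(m)\ge hm$, which is the first claim. The partial sums $B_j=\sum_{i=0}^j(hi-f(i))$ are nonnegative by the monotonicity just proved, and $B_m=0$.

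For a differentiable convex function $\psi$, the tangent inequality and summation by parts give
$$\begin{aligned}\sum_{j=0}^m\big[\psi(f(j))-\psi(hj)\big]&\ge\sum_{j=0}^m\psi'(hj)\big(f(j)-hj\big)\\&=\sum_{j=0}^{m-1}B_j\big[\psi'(h(j+1))-\psi'(hj)\big]\ge0.\end{aligned}$$
Taking $\psi(u)=e^{-u}$ and $\psi(u)=e^u$ gives the other two claims. ∎

For $t\le s$, define
$$r_{t,s}=\#\{u:\ t\le u\le s,\ u+\tau_u>s\}.$$
This is a function of $x_t,\dots,x_{s-1}$. From youngest to oldest, the windows $t$ that read $x_s$ have *ranks* $r_{t,s}=1,\dots,N_s$. A window that starts before $t$ and reads $x_s$ must also read $x_t$. Therefore
$$N_s\le r_{t,s}+N_t-1.\tag{B.1.2}$$
Note that $N_t$ is a function of $(x_u)_{u<t}$.

**Lemma B.2.** *Let $G(j)=\mathbb P(N_0>j)$. Then $G(0)=1$ and $\sum_{j\ge0}G(j)=c$. Moreover, for all $i,j,m\ge0$,*
$$G(i+j)\le G(i)G(j),\qquad\sum_{l\ge m}G(l)\le c\lambda^m.$$

*Proof.* Window $0$ always reads $x_0$, so $G(0)=1$. Also $\sum_jG(j)=\mathbb EN_0=\sum_{j\ge0}\mathbb P(\tau>j)=c$.

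For $t\le0$, let $E_t$ be the event that window $t$ reads $x_0$ and $r_{t,0}=i+1$. These events partition $\{N_0>i\}$. Each $E_t$ is determined by $x_t,\dots,x_{-1}$, so it is independent of $N_t$. On $E_t\cap\{N_0>i+j\}$, inequality (B.1.2) gives $N_t>j$. Hence
$$G(i+j)\le\sum_{t\le0}\mathbb P(E_t)G(j)=G(i)G(j).$$

Finally, let $\bar G(m)=\sum_{l\ge m}G(l)$. Submultiplicativity gives $\bar G(m)\le cG(m)$. Thus $\bar G(m+1)=\bar G(m)-G(m)\le\lambda\bar G(m)$, and $\bar G(0)=c$. ∎

In the language of [16], the load is "new better than used", whatever the law of $\tau$.

### B.2 Main Proof

*Proof of Theorem 3.2.* Let
$$\sigma=\min\{t+\tau_t:\ t\ge0,\ F_t=0\},\qquad H(j)=\mathbb P(\sigma>j).$$
The event $\{\sigma>j\}$ says that no window starts, finishes and outputs $0$ within $x_0,\dots,x_{j-1}$. It is determined by these symbols. Splitting an interval into two parts gives $H(i+j)\le H(i)H(j)$, and $H(0)=1$.

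To bound $\mathbb E\sigma$, run windows back to back, with $t_0=0$ and $t_{i+1}=t_i+\tau_{t_i}$. The pairs $(\tau_{t_i},F_{t_i})$ are i.i.d., and
$$\sigma\le\sum_{i\ge0}\tau_{t_i}\mathbf 1\{F_{t_0}=\dots=F_{t_{i-1}}=1\}.$$
Consequently,
$$\sum_{j\ge0}H(j)=\mathbb E\sigma\le\sum_{i\ge0}cp^i=c/q.\tag{B.2.1}$$

Since $\alpha_k=R_k-R_{k+1}$, we also have $\alpha_k=\mathbb P(F_0=\dots=F_{k-1}=1,\ F_k=0)$. For $0\le j<k$, this event is contained in
$$\{\sigma>j\}\cap\{F_j=\dots=F_{k-1}=1,\ F_k=0\},$$
and these two events are independent. So $\alpha_k\le H(j)\alpha_{k-j}$.

We may assume $\alpha_k>0$. Then $H(j)>0$ for $j<k$, and
$$p\ge\sum_{i=1}^k\alpha_i\ge\alpha_k\sum_{j=0}^{k-1}\frac1{H(j)}.\tag{B.2.2}$$
Apply Lemma B.1 with $m=k-1$, and write $\rho=\rho_k(c/q)$. By (B.2.1), $\sum_{j<k}z^j\le\min\{c/q,k\}$, so $z\le\rho$. Hence
$$\sum_{j<k}\frac1{H(j)}\ge\sum_{j<k}\rho^{-j}=\rho^{-(k-1)}\min\{c/q,k\}.$$
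Combining this with (B.2.2) proves (3.2.1).

**Sharpness as $k\to\infty$.** Put $\eta=q/c\in(0,1)$. The basic marker classifier has $\alpha_k=p\eta(1-\eta)^{k-1}$. For $k>1/\eta$ the bound is $p\eta\rho^{k-1}$, where $\rho<1$ satisfies $\rho=1-\eta+\eta\rho^k$. Since $\rho$ decreases with $k$, the term $\rho^k$ is exponentially small. Therefore $(\rho/(1-\eta))^{k-1}\to1$.

**Sharpness as $p\to0$.** Let $1<c<k$ and $y=\rho_k(c)\in(0,1)$. Use the marker classifier of width $k$ with default $0$, in which blanks have probability $y$ and the symbol $1$ has probability $p/c$. This is possible for small $p$, and the classifier has cost $c$ and mean $p$.

If $x_0\ne1$, the symbols $x_1,\dots,x_{k-1}$ are blank, and $x_k=1$, then $F_0=0$ and $F_1=\dots=F_k=1$. Thus $\alpha_k\ge(1-p/c)\,y^{k-1}p/c$, which is asymptotic to the right side of (3.2.1). ∎

*Proof of Theorem 3.3.* Write $\rho=\rho_{K+1}(c)$. The first inequality is trivial if $G(K)=0$. Otherwise, Lemma B.2 allows us to apply Lemma B.1 to $G$ with $m=K$. We obtain $\sum_{j\le K}z^j\le\min\{c,K+1\}$, so $G(K)\le z^K\le\rho^K$.

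The second inequality is immediate if $\rho=0$. It is also immediate if $\rho=1$, since then $c\ge K+1$. Otherwise put $v=-K\ln\rho>0$. Then
$$c\ge\int_0^K\rho^s\,ds=K\,\frac{1-e^{-v}}v\ge\frac K{1+v},$$
where the last step uses $e^v\ge1+v$. Hence $\rho^K=e^{-v}\le e^{1-K/c}$.

For sharpness when $c\le K+1$, take the marker rule of width $K+1$ with blank probability $\rho$. Its cost is $c$, and $N_0>K$ exactly when $x_{-K},\dots,x_{-1}$ are all blank. When $c>K+1$, any rule of cost $c$ with $\tau\ge K+1$ has $N_0>K$ almost surely. ∎

## C Proof of Theorem 3.4

If $c=1$, the $g_t$ are independent and the claim is an identity. Assume $c>1$. The proof applies a weighted Cauchy–Schwarz inequality, of the kind used for Hardy's inequality, to martingale increments.

**Upper bound.** Let $\mathcal F_s=\sigma(x_u:u\le s)$. For $s\ge t$ define
$$D_{t,s}=\mathbb E[g_t\mid\mathcal F_s]-\mathbb E[g_t\mid\mathcal F_{s-1}].$$
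This is a function of $x_t,\dots,x_s$. It vanishes unless window $t$ reads $x_s$, because both $\mathbf 1\{t+\tau_t\le s\}$ and $g_t\mathbf 1\{t+\tau_t\le s\}$ are $\mathcal F_{s-1}$-measurable. Orthogonality of martingale increments gives
$$\operatorname{Var}g_t=\sum_{s\ge t}\mathbb ED_{t,s}^2,\qquad\operatorname{Var}\sum_{t=1}^Tg_t=\sum_{s\ge1}\mathbb E\Big(\sum_tD_{t,s}\Big)^2,\tag{C.1}$$
where the inner sum runs over $1\le t\le\min\{s,T\}$.

Put $\beta=\lambda^{-1/2}>1$. The windows reading $x_s$ have distinct ranks in $\{1,\dots,N_s\}$. By Cauchy–Schwarz and then (B.1.2),
$$\Big(\sum_tD_{t,s}\Big)^2\le\Big(\sum_{i=1}^{N_s}\beta^i\Big)\sum_t\beta^{-r_{t,s}}D_{t,s}^2\le\sum_tD_{t,s}^2\sum_{l=-\infty}^{N_t-1}\beta^l.$$
The load $N_t$ is independent of $D_{t,s}$. Taking expectations and using (C.1), we obtain the desired inequality with the constant
$$\mathbb E\sum_{l=-\infty}^{N_0-1}\beta^l=\frac1{\beta-1}+\sum_{l\ge0}\beta^lG(l).$$
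By Lemma B.2,
$$\begin{aligned}\sum_{l\ge0}\beta^lG(l)&=c+\sum_{m\ge1}(\beta^m-\beta^{m-1})\sum_{l\ge m}G(l)\\&\le c+\sum_{m\ge1}(\beta^m-\beta^{m-1})\,c\lambda^m=\frac1{1-\beta\lambda}.\end{aligned}$$
The constant is therefore at most
$$\frac1{\beta-1}+\frac1{1-\beta\lambda}=\frac{1+\sqrt\lambda}{1-\sqrt\lambda}=\big(\sqrt c+\sqrt{c-1}\big)^2.$$

**Sharpness.** Use the basic marker rule with $p=1/2$. For an integer $L\ge1$, define the centered score
$$F_t=(2M_t-1)\,\lambda^{-(\tau_t-1)/2}\,\mathbf 1\{\tau_t\le L\}.$$
The variable $F_0\mathbf 1\{\tau\le r\}$ is independent of $F_r$, so it contributes nothing to $\mathbb E[F_0F_r]$. On $\{\tau=j\}$ with $j>r$, windows $0$ and $r$ stop at the same marker. Hence, for $r\ge0$,
$$\mathbb E[F_0F_r]=\sum_{j=r+1}^L\frac{\lambda^{j-1}}c\,\lambda^{-(j-1)/2}\lambda^{-(j-r-1)/2}=\frac{(L-r)_+}c\,\lambda^{r/2}.$$
It follows that
$$\lim_{T\to\infty}\frac{\operatorname{Var}S_T}{T\operatorname{Var}F_0}=1+2\sum_{r=1}^{L-1}\Big(1-\frac rL\Big)\lambda^{r/2}.$$
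As $L\to\infty$, this tends to $(1+\sqrt\lambda)/(1-\sqrt\lambda)$. ∎
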